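# Relative accuracy versus conditioning of Lagrange bases: An exponential lower bound on planar convex cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rounding error analysis of finite element kernels by Croci and Wells draws on two properties of a Lagrange basis: that its functions are products of affine factors, and that its Lebesgue constant is small. We ask whether a basis for the polynomials of total degree $p$ can have both. On planar convex cells it cannot. There are absolute constants $c>0$ and $\rho>1$ such that the Lebesgue constant is at least $c\rho^p$ whenever the nodes lie in the cell and all basis functions are products of real affine factors. The same bound holds for conforming nodes on simplices of any dimension $d\ge2$. The proof needs neither the Gasca–Maeztu conjecture nor a classification of such node sets, but it gives no value for $\rho$. We also show that on a simplex, in the standard $(1+\delta)$ model of arithmetic, the product form is necessary for evaluating the basis with small relative error. For $d\ge2$, the equispaced lattice is the only conforming node set with the same symmetric distribution on all edges that has this form.

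## 1 Introduction

Reduced-precision finite element (FE) computations have few digits to spare, so the choice of basis matters. Croci and Wells [9] gave the first detailed a priori rounding error analysis of FE kernels, and a posteriori estimates followed in [14]. The basis enters the analysis of [9] in two ways.

First, each Lagrange basis function is evaluated with a small *relative* error,
$$|\hat\phi(z)-\phi(z)|\lesssim dpu\,|\phi(z)|\quad\text{for all }z\text{ in the cell},\tag{1}$$
where $u$ is the unit roundoff [9, Lemma 4.1]. The proof writes $\phi$ as a product of affine factors [9, Appendix A]. Second, the kernel error bounds contain the Lebesgue constant, which is kept small by a good choice of nodes [9, Remark 4.1].

Tensor-product elements have both properties. On simplices the two come from different nodes. The equispaced lattice has a basis in product form, but its Lebesgue constant grows like $2^{p+o(p)}$ [2]. High-order codes therefore use other nodes, and evaluate the basis through a Vandermonde matrix [3, 17]. In this paper we ask whether some choice of nodes gives both properties at once.

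Node sets with a basis in product form were introduced by Chung and Yao [8] and are known as $GC_p$ sets. They include families with many free parameters, such as the intersection points of $p+2$ generic lines and the generalized principal lattices [5]. Their classification in the plane (see, e.g., [6]) is conditional on the Gasca–Maeztu conjecture [13], which states that some line contains $p+1$ nodes. The conjecture is known for $p\le5$ [15]. We know of no earlier superpolynomial lower bound for the Lebesgue constants of all $GC_p$ sets in a triangle, even assuming the conjecture.

Our contributions are the following:

- **Product form forces exponential ill-conditioning.** Every $GC_p$ set in a planar convex body has Lebesgue constant at least $c\rho^p$, with absolute constants $c>0$ and $\rho>1$ (Theorem 4.8). The bound extends to conforming nodes on tetrahedra and higher-dimensional simplices (Corollary 4.9). It fails without convexity.

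- **Relative accuracy forces product form.** On a simplex, in the standard model of arithmetic, a Lagrange basis can be evaluated with relative error below one only if it is in product form (Theorem 3.2). This builds on work of Demmel, Dumitriu and Holtz [10].

- **Among the usual simplicial elements, only the equispaced one qualifies.** For $d\ge2$ and every $p$, it is the only conforming element in product form with the same symmetric node distribution on all edges (Theorem 3.3).

We note two limitations. The constant $\rho$ comes from a compactness argument, and we give an explicit rate only for discs and parallelograms. For $d\ge3$ we do not treat general nonconforming nodes.

Section 2 fixes the notation and the model of arithmetic. Section 3 deals with relative accuracy and Section 4 with conditioning. Section 5 contains examples and the implications for FE kernels, and Section 6 concludes.

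## 2 Background

### 2.1 Notation

- **Polynomials.** $\mathbb P_p$ is the space of real polynomials of total degree at most $p$ on $\mathbb R^d$, with $p\ge1$. The homogeneous part of top degree of $f$ is $f^\sharp$. The Chebyshev polynomial of degree $p$ is $T_p$.

- **Cells.** A convex body $K$ is a compact convex set with nonempty interior, and $\|\cdot\|_K$ is the maximum norm on $K$. Barycentric coordinates on a simplex are denoted by $\lambda_i$.

- **Nodes.** A *node set of degree $p$* is a set $X$ that is unisolvent for $\mathbb P_p$. Its Lagrange basis is $\{\phi_x\}_{x\in X}$ and its Lebesgue constant is
$$\Lambda(X,K)=\max_{z\in K}\sum_{x\in X}|\phi_x(z)|.$$
This is the condition number $\kappa(V_{\check K})$ of [9].

- **Constants.** The value of $c>0$ may change from line to line.

**Definition 2.1.** A node set has *product form* if every $\phi_x$ is a product of real affine functions.

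**Definition 2.2.** A node set in a simplex is *conforming* if every closed $k$-dimensional face contains $\binom{p+k}{k}$ nodes. It is *edge-symmetric* if, in addition, the nodes lie at the same relative positions $0=t_0<\dots<t_p=1$ on every edge, traversed in either direction. In that case $t_i+t_{p-i}=1$.

### 2.2 Background on accurate evaluation

We use the standard model of rounded arithmetic [16], formalized as in [10].

**Definition 2.3.** An *evaluation algorithm* is a finite decision tree with input $z\in\mathbb R^d$.

- Its operands are the coordinates of $z$ and real constants, which we call *exact*, and the results of earlier steps. Changing the sign of an operand incurs no error.
- A step returns $(a\ \mathrm{op}\ b)(1+\delta)$ with $\mathrm{op}\in\{+,\times,/\}$, or $\ell(z)(1+\delta)$ for a fixed real affine function $\ell$. Each step has its own $\delta$, which is arbitrary subject to $|\delta|\le u$.
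- The algorithm may branch on whether an operand is negative, zero or positive. Each leaf outputs an operand $\hat\phi(z)$.

The algorithm is *accurate* for $\phi$ on $K$ if there are $u>0$ and $\eta<1$ such that, for all $z\in K$ and all roundoffs, it never divides by zero and $|\hat\phi(z)-\phi(z)|\le\eta|\phi(z)|$.

**Remark 2.1.** As in [9, Appendix A], we grant that affine functions can be evaluated accurately. The model does not include fused multiply-adds or error-free transformations.

### 2.3 Background on polynomial interpolation

We use the following standard facts.

**a) Node sets.** A polynomial in $\mathbb P_p$ that vanishes on $X\setminus\{x\}$ is a multiple of $\phi_x$. The degree of $\phi_x$ is exactly $p$, since otherwise we could multiply it by a nonconstant affine function. Hence every affine factor of $\phi_x$ vanishes at a node, since otherwise we could delete it.

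A $k$-dimensional affine subspace contains at most $\binom{p+k}{k}$ nodes, because their basis functions have independent restrictions. In case of equality these nodes are unisolvent in the subspace, and the restrictions form their Lagrange basis.

**b) Chebyshev's inequality.** If $f$ is univariate of degree at most $p$, then $|f(s)|\le T_p(s)\|f\|_{[-1,1]}$ for $s\ge1$.

**c) Markov's inequality** [19]. If $K$ is a convex body and $f\in\mathbb P_p$, then $\|\nabla f\|_K\le c(K)p^2\|f\|_K$.

**d) Zeros of almost minimal polynomials** [1]. Let $f_j$ be monic univariate polynomials of degrees $p_j\to\infty$ with $\limsup\|f_j\|_{[-1,1]}^{1/p_j}\le1/2$. Then their normalized zero counting measures converge weakly to the arcsine law, that is, the law of $\cos\theta$ for uniform $\theta$.

## 3 Relative accuracy on simplices

We first show that accuracy is equivalent to product form. We then determine the edge-symmetric node sets that have this form.

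### 3.1 Accuracy and product form

The following lemma is a version of the necessary condition of Demmel, Dumitriu and Holtz [10, Sections 4.1 and 5.1]. We include a proof because our model allows division.

**Lemma 3.1.** *If a nonzero polynomial $\phi$ has an accurate algorithm on a convex body $K$, then its zeros in the interior of $K$ lie in a finite union of hyperplanes.*

*Proof.* Consider the coordinates, the affine functions used in steps, and the sums of two exact operands formed in steps. Let $H$ be the union of the zero sets of the nonconstant functions among these.

Define the *null* operands recursively. They are:

- the constant $0$, and the result of a step with $\ell\equiv0$;
- a product with a null factor, and a quotient with a null numerator;
- a sum of two null operands, of an operand and its own negative, or of two exact operands that add up to the zero function.

A null operand is zero whenever it is computed. In particular, a division by a null operand is never reached for $z\in K$, and we discard it together with its subtree.

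Fix an interior point $z\notin H$. We claim that every operand that is not null is a nonzero rational function of the roundoffs. By induction and the choice of $H$, the only case to check is a sum of two operands that are not null, not both exact, and not the same operand up to sign. The one computed later has a factor $1+\delta$ whose roundoff does not occur in the other. So the sum is not identically zero.

Choose admissible roundoffs for which all these rational functions are finite and nonzero. Keep them fixed and move $z$ slightly. All signs persist, so the algorithm reaches the same leaf. If the output there were null, accuracy would force $\phi$ to vanish near $z$, which is impossible. Thus $\hat\phi(z)\ne0$, and accuracy gives $\phi(z)\ne0$. ∎

For a general polynomial, Lemma 3.1 leaves room for nonlinear factors of constant sign. For a Lagrange basis function on a simplex these cannot occur.

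**Theorem 3.2.** *Let $X$ be a node set in a simplex $K\subset\mathbb R^d$, and let $x\in X$. Then $\phi_x$ has an accurate algorithm on $K$, in the sense of Definition 2.3, if and only if it is a product of real affine functions.*

*Proof.* Multiplying the factors gives relative error at most $(1+u)^{2p}-1$, as in [9, Appendix A].

Conversely, write $\phi_x=gq$, where $g$ is a product of real affine functions and $q$ has no real affine factor. We show that $q$ is constant.

Suppose that $q$ changes sign in the interior of $K$. Then it has a zero on each member of an open family of parallel interior segments. So its interior zero set has positive $(d-1)$-dimensional measure. By Lemma 3.1, $q$ then vanishes on a subset of positive measure of some hyperplane, and therefore has an affine factor. This is a contradiction, so we may assume $q\ge0$ on $K$.

Write $q=Q(\lambda_0,\dots,\lambda_d)$ with $Q$ homogeneous of degree $\deg q$. Then $Q\ge0$ on the nonnegative orthant. At a zero of $Q$ in this orthant we have $\lambda_i\partial_iQ=0$ for every $i$: either $\lambda_i=0$, or $Q$ has an interior minimum in that variable.

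Hence $g\,\lambda_i\partial_iQ\in\mathbb P_p$ vanishes on $X\setminus\{x\}$, and it is a multiple of $gq$. By homogeneity, $\lambda_i\partial_iQ=c_iQ$ for all $i$, so $Q$ is a monomial. Since $q$ has no affine factor, it is constant. ∎

### 3.2 Edge-symmetric elements

Assuming the Gasca–Maeztu conjecture, planar $GC_p$ sets with exactly three lines of $p+1$ nodes are generalized principal lattices [6]. For conforming nodes in a triangle, a count of crossings yields the structure we need without the conjecture.

**Theorem 3.3.** *Let $d\ge2$ and $p\ge1$. An edge-symmetric node set in a $d$-simplex has product form if and only if it is the equispaced lattice $\{z\in K:\ p\lambda_i(z)\in\mathbb Z\text{ for all }i\}$.*

*Proof.* The lattice node with $p\lambda_i=n_i$ has the basis function $\prod_i\prod_{0\le m<n_i}(p\lambda_i-m)/(n_i-m)$. We prove the converse, first for a triangle $ABC$.

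The function $\phi_A$ has $p$ distinct zeros on each of the edges $AB$ and $AC$. So its $p$ lines pair the zeros on one edge with those on the other. One of the lines is $BC$, on which $\phi_A$ has $p+1$ zeros. The other $p-1$ join inner nodes of $AB$ to inner nodes of $AC$. Call them $A$-chords, and define $B$-chords and $C$-chords likewise. Every interior node lies on a chord of each type.

An $A$-chord that ends at $P\in AB$ meets a $B$-chord that ends at $P'\in AB$ in the interior of the triangle exactly when $P'$ is strictly between $A$ and $P$. There are therefore $\binom{p-1}2$ crossing pairs. The number of interior nodes is also $\binom{p+2}2-3p=\binom{p-1}2$. So crossing pairs and interior nodes correspond bijectively.

In particular, the $A$-chord through the $m$-th inner node of $AB$, counted from $A$, contains exactly $m-1$ interior nodes. The same count with $C$-chords shows that it passes through the $m$-th inner node of $AC$. The $A$-chords thus lie on the lines $\lambda_A=t_i$, $1\le i\le p-1$, and similarly for $B$ and $C$.

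For $p\le2$, symmetry gives $t_i=i/p$. For $p\ge3$, consider the $p-2$ interior nodes on the chord $\lambda_C=t_1$. On them, each of $\lambda_A$ and $\lambda_B$ takes the values $t_1,\dots,t_{p-2}$, in opposite orders. Hence $t_i+t_{p-1-i}+t_1=1$, that is,
$$t_{i+1}=t_i+t_1\qquad(1\le i\le p-2).$$
Symmetry gives the same relation for $i=p-1$. So $t_i=i/p$, and $\phi_A$ is a multiple of $\prod_{0\le i<p}(\lambda_A-i/p)$.

Now let $d\ge2$ be arbitrary and let $A$ be a vertex. The above applies to each triangular face at $A$. So a factor of $\phi_A$ that vanishes at the level $\lambda_A=i/p$ on one edge at $A$ does so on all $d$ of them. It is then a multiple of $\lambda_A-i/p$. Since $\phi_A$ vanishes at all other nodes, $p\lambda_A$ is an integer at every node. This holds for each vertex, so $X$ is contained in the lattice. The two sets have the same cardinality. ∎

## 4 Conditioning analysis

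We now drop conformity and symmetry, and let $K\subset\mathbb R^2$ be any convex body. The argument has four steps:

1. If the Lebesgue constant is small, a single basis function behaves like a Chebyshev polynomial along two prescribed chords (Section 4.1).
2. If that function is a product, its factors have a limiting distribution (Section 4.2).
3. The existence of these distributions forces $K$ to be a triangle (Section 4.3).
4. On a triangle they give incompatible densities for the nodes (Section 4.4).

By a *diameter* of $K$ we mean a chord $[A,A']$ that is longest among the chords parallel to it. Equivalently, there is an affine map $s:K\to[-1,1]$ with $s(A)=-1$ and $s(A')=1$. To obtain $s$, take a supporting line of $K-K$ at its boundary point $A'-A$.

### 4.1 One basis function for two diameters

This subsection does not use product form. Let $\mathcal I$ be the space of polynomials in $\mathbb P_{p+1}$ that vanish on $X$, and write $J(f,g)=\det(\nabla f,\nabla g)$.

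**Lemma 4.1.** *For a planar node set $X$ of degree $p$ and all $f,g\in\mathcal I$,*
$$f(z)g(w)-f(w)g(z)=\sum_{x\in X}J(f,g)(x)\,\det(z-x,w-x)\,\phi_x(z)\phi_x(w).\tag{2}$$

*Proof.* We have $\dim\mathcal I=p+2$, so $\bigwedge^2\mathcal I$ has dimension $\binom{p+2}2=|X|$. For $x\in X$, the polynomials
$$f_x(z)=(z_1-x_1)\phi_x(z),\qquad g_x(z)=(z_2-x_2)\phi_x(z)$$
belong to $\mathcal I$, and $J(f_x,g_x)(x)=1$. At any other node $y$ both gradients are multiples of $\nabla\phi_x(y)$, so $J(f_x,g_x)(y)=0$.

The elements $f_x\wedge g_x$ thus form a basis of $\bigwedge^2\mathcal I$, and
$$f\wedge g=\sum_xJ(f,g)(x)\,f_x\wedge g_x.$$
Evaluating both sides at $(z,w)$ gives (2). ∎

**Remark 4.1.** The space $\mathcal I$ and its linear syzygies are studied in [7]. Identity (2) is of Bézoutian type, and is close in spirit to the duality for determinantal point sets in [12]. The dimension count is specific to the plane.

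**Lemma 4.2.** *Let $[A,A']$ and $[B,B']$ be nonparallel diameters of $K$, and put $a=A'-A$ and $b=B'-B$. There is $c=c(K,a,b)>0$ such that every node set $X\subset K$ of degree $p$ has a node $x$ with*
$$|\phi_x^\sharp(a)\,\phi_x^\sharp(b)|\ge\frac{c\,16^p}{p^6\,\Lambda(X,K)^2}.\tag{3}$$

*Proof.* Let $s,t:K\to[-1,1]$ be the affine maps of the two diameters. Let $a^*,b^*$ be the linear forms dual to the basis $a,b$. Define $f,g\in\mathcal I$ as the interpolation errors of $a^*T_p(s)$ and $b^*T_p(t)$.

Subtracting the interpolant does not change terms of degree $p+1$. Since $\nabla s\cdot a=\nabla t\cdot b=2$, we get
$$f^\sharp(a)=g^\sharp(b)=2^{2p-1},\qquad f^\sharp(b)=g^\sharp(a)=0.$$
The terms of degree $p+1$ in each of $z$ and $w$ in (2) now give
$$\tfrac14\,16^p=\det(a,b)\sum_xJ(f,g)(x)\,\phi_x^\sharp(a)\phi_x^\sharp(b).$$
Both $\|f\|_K$ and $\|g\|_K$ are at most $c\Lambda$, so $|J(f,g)(x)|\le cp^4\Lambda^2$ by Markov's inequality. The sum has $O(p^2)$ terms, and (3) follows. ∎

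### 4.2 Limiting distribution of the factors

We test products of affine functions by averaging their logarithms over ellipses in $K$. Inscribed ellipses are a familiar tool for polynomial growth on convex bodies [4].

Let $E$ be the ellipse $\theta\mapsto e+R(\cos\theta,\sin\theta)^T$, with $R$ invertible. For a nonconstant affine function $\ell$, put $\xi=R^T\nabla\ell$ and $w_E(\ell)=|\xi|$. With $\zeta=\exp(i\theta)$, we have $|\ell|=|h_\ell(\zeta)|$ on $E$, where
$$h_\ell(\zeta)=\tfrac12(\xi_1-i\xi_2)\zeta^2+\ell(e)\zeta+\tfrac12(\xi_1+i\xi_2).\tag{4}$$
The line $\{\ell=0\}$ meets $E$ exactly when $|\ell(e)|\le w_E(\ell)$. In that case both roots of $h_\ell$ lie on the unit circle.

Call a probability measure $\omega$ on $E$ *admissible* if it has a bounded density in $\theta$, and put
$$m_\omega(\ell)=\int\log|\ell|\,d\omega.$$
This function is continuous in $\ell$. Indeed, the roots of $h_\ell$ vary continuously, and $\zeta_0\mapsto\log|\cdot-\zeta_0|$ is continuous from $\mathbb C$ to $L^1(d\theta)$. For the uniform measure $\omega_0$, Jensen's formula gives
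$$m_{\omega_0}(\ell)\ge\log\frac{w_E(\ell)}2,\quad\text{with equality if }\{\ell=0\}\text{ meets }E.\tag{5}$$

**Remark 4.2.** This already settles discs and parallelograms. They have diameters with vectors $a,b$ and contain an ellipse with $R=\frac12[a\,|\,b]$. For this ellipse, $w_E(\ell)^2\ge\frac12|\nabla\ell\cdot a|\,|\nabla\ell\cdot b|$. By (5), a product $\phi$ of $p$ affine factors satisfies $\|\phi\|_K^2\ge8^{-p}|\phi^\sharp(a)\phi^\sharp(b)|$. With (3), every node set of product form in such a cell has
$$\Lambda(X,K)\ge c\,p^{-3/2}\,2^{p/4}.$$

For general $K$ we argue by contradiction, starting from the following assumption.

**Assumption 4.1.** There are node sets $X_j\subset K$ of product form and of degrees $p_j\to\infty$ such that $\Lambda(X_j,K)^{1/p_j}\to1$.

Let $\mathcal L$ be the compact set of affine functions $\ell$ that have $|\nabla\ell|=1$ and vanish somewhere in $K$. By Section 2.3(a), a basis function of $X_j$ can be written as
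$$\phi_j=\pm\exp(p_j\sigma_j)\prod_{i=1}^{p_j}\ell_{j,i},\qquad \sigma_j\in\mathbb R,\quad\ell_{j,i}\in\mathcal L.$$
Let $\mu_j$ be the probability measure on $\mathcal L$ that gives mass $1/p_j$ to each factor.

**Lemma 4.3.** *Let Assumption 4.1 hold, and take two nonparallel diameters with vectors $a$ and $b$. Along a subsequence, one can choose basis functions $\phi_j$ such that $\sigma_j\to\sigma\in\mathbb R$, $\mu_j\to\mu$ weakly, and the following hold.*

*(i) For every ellipse $E\subset K$ and every admissible $\omega$ on $E$,*
$$D(\omega):=\sigma+\int m_\omega\,d\mu\le0.$$
*In particular, $\sigma+\int\log w_E\,d\mu\le\log2$.*

*(ii) For every nonzero $v\in K-K$,*
$$\sigma+\int\log|\nabla\ell\cdot v|\,d\mu\le\log4,$$
*with equality for $v=a$ and $v=b$.*

*(iii) For $\mu$-almost every $\ell$, the line $\{\ell=0\}$ crosses each of the two diameters at a single point. On each diameter this point has the arcsine law.*

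*Proof.* Choose $\phi_j$ by Lemma 4.2, and put $\varepsilon_j=p_j^{-1}\log\Lambda(X_j,K)\to0$. Averaging $\log|\phi_j|$ gives
$$\sigma_j+\int m_\omega\,d\mu_j\le\varepsilon_j.\tag{6}$$

Let $K$ contain a disc of radius $r$, let $v\in K-K$ be nonzero, and let $0<\tau<1$. Then $K$ contains a translate of the sum of $(1-\tau)[-v/2,v/2]$ and a disc of radius $\tau r$. Comparing support functions shows that it contains an ellipse with
$$w_E(\ell)^2=\tfrac14(1-\tau)^2(\nabla\ell\cdot v)^2+\tau^2r^2\qquad(\ell\in\mathcal L).\tag{7}$$
Combining (5), (6) and (7), and letting $\tau\to0$, we obtain
$$p_j^{-1}\log|\phi_j^\sharp(v)|=\sigma_j+\int\log|\nabla\ell\cdot v|\,d\mu_j\le\log4+\varepsilon_j.\tag{8}$$
By (3), the left-hand sides of (8) for $v=a$ and $v=b$ add up to at least $2\log4-o(1)$. So each of them tends to $\log4$.

This bounds $\sigma_j$ from below. Applying (5) and (6) to the circle of radius $r$ bounds it from above. We may therefore pass to a subsequence along which $\sigma_j$ and $\mu_j$ converge.

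Since $m_\omega$ is continuous, (6) gives (i). The inequality in (ii) follows from (i) and (7). The function $\log|\nabla\ell\cdot v|$ is upper semicontinuous, so its integral against $\mu$ is at least the upper limit of its integrals against $\mu_j$. This gives equality for $a$ and $b$.

For (iii), parametrize the first diameter by $[-1,1]$. The restriction of $\phi_j$ has degree $p_j$ and leading coefficient $2^{-p_j}\phi_j^\sharp(a)$, of modulus $(2+o(1))^{p_j}$. By Section 2.3(d), its zeros converge in distribution to the arcsine law. The zero of $\ell$ on this line depends continuously on $\ell$ where $\nabla\ell\cdot a\ne0$. That set has full $\mu$-measure, by the equality in (ii). So the zero of $\ell$ has the arcsine law under $\mu$. The second diameter is treated in the same way. ∎

### 4.3 Constraints on the cell

We apply Lemma 4.3 first to diameters with a common endpoint, and then to diameters that cross.

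**Lemma 4.4.** *Let Assumption 4.1 hold, let $[A,B]$ and $[A,C]$ be nonparallel diameters, and let $\mu$ be given by Lemma 4.3. Then $\mu$-almost every line is parallel to $BC$, and $[B,C]\subset\partial K$.*

*Proof.* Put $a=B-A$, $b=C-A$ and $v=(a+b)/2\in K-K$. Almost every line crosses both diameters away from their endpoints. Then $\nabla\ell\cdot a$ and $\nabla\ell\cdot b$ both have the sign of $-\ell(A)$, so
$$|\nabla\ell\cdot v|\ge|\nabla\ell\cdot a|^{1/2}\,|\nabla\ell\cdot b|^{1/2}.$$
By Lemma 4.3(ii), this is an equality almost everywhere, and equality holds in (ii) for $v$.

The first fact gives $\nabla\ell\cdot(B-C)=0$ almost everywhere. The second shows that $(1+\tau)v\notin K-K$ for $\tau>0$. So the midpoint $A+v$ of $[B,C]$ lies on $\partial K$, and by convexity the whole segment does. ∎

**Lemma 4.5.** *Let Assumption 4.1 hold. Let the nonparallel diameters $[A,A']$ and $[B,B']$ cross at a point $P$ that is an endpoint of neither. Let $Q$ be the quadrilateral $ABA'B'$. Then $\partial K$ contains two parallel sides of $Q$, or it contains a diameter of $K$.*

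*Proof.* Take $\sigma$ and $\mu$ from Lemma 4.3. We construct an ellipse in $Q$ and show that it cannot be moved into the interior of $K$.

*Step 1: the ellipse.* We use a member of the classical pencil of conics inscribed in $Q$. Put
$$q_A(\ell)=-\ell(A)\ell(A'),\qquad q_B(\ell)=-\ell(B)\ell(B'),\qquad q=\tfrac12(q_A+q_B).$$
Take $P$ as the origin, so that $A'=-\alpha A$ and $B'=-\beta B$ with $\alpha,\beta>0$. Let $e=(A+A'+B+B')/4$. The matrix $S=\frac12(\alpha AA^T+\beta BB^T)$ is positive definite, and expanding gives
$$q(\ell)=\nabla\ell^T(S+ee^T)\nabla\ell-\ell(e)^2.$$
Let $E$ be the ellipse with centre $e$ and $RR^T=S+ee^T$. Then $q(\ell)=w_E(\ell)^2-\ell(e)^2$, so a line meets $E$ exactly when $q(\ell)\ge0$.

If $\ell>0$ on $Q$, then $q(\ell)<0$ and $\ell(e)>0$, so $\ell>0$ on $E$. Hence $E\subset Q$. By Lemma 4.3(iii), $q_A,q_B\ge0$ almost everywhere, so $\mu$-almost every line meets $E$.

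*Step 2: an average over $E$.* In this step only, use linear coordinates in which $R=I$ and $e=(g,0)$ with $g\ge0$. Since $S=I-ee^T$ is positive definite, $g<1$. Write $g=2r/(1+r^2)$ with $0\le r<1$, and put
$$k=(1-g^2)^{-1/2}=\frac{1+r^2}{1-r^2}\ge1.$$
Let $\omega$ be the measure on $E$ whose density in $\theta$ is the Poisson kernel at $-r$. If a line meets $E$, then $h_\ell$ has no root in the open unit disc, so $m_\omega(\ell)=\log|h_\ell(-r)|$. From (4) and $\ell(P)=\ell(e)-g\xi_1$ we compute
$$|h_\ell(-r)|^2=\frac{(1+r^2)^2}4\Big[(\xi_1-g\ell(e))^2+(1-g^2)\xi_2^2\Big]=\frac{q(\ell)+k^2\ell(P)^2}{(1+k)^2}.$$
Thus, for lines that meet $E$,
$$m_\omega(\ell)=\tfrac12\log\big(q(\ell)+k^2\ell(P)^2\big)-\log(1+k).\tag{9}$$
This formula does not depend on the coordinates.

*Step 3: the same average for a diameter.* Parametrize $[A,A']$ by $[-1,1]$, with $P$ at $s_0\in(-1,1)$. If $\ell$ vanishes at $\cos\theta$ and $\zeta=\exp(i\theta)$, then
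$$\begin{aligned}q_A(\ell)+k^2\ell(P)^2&=\tfrac14(\nabla\ell\cdot a)^2\big[\sin^2\theta+k^2(\cos\theta-s_0)^2\big]\\&=\tfrac1{16}(\nabla\ell\cdot a)^2\,\big|(k+1)\zeta^2-2ks_0\zeta+k-1\big|^2.\end{aligned}$$
The real quadratic on the right is positive at $\zeta=\pm1$, and the product of its roots lies in $[0,1)$. So both roots are in the open unit disc, and the mean of the logarithm of its modulus on the unit circle is $\log(k+1)$. Parts (ii) and (iii) of Lemma 4.3 now give
$$\sigma+\tfrac12\int\log\big(q_A(\ell)+k^2\ell(P)^2\big)\,d\mu=\log(1+k).\tag{10}$$
The same holds for $q_B$.

*Step 4: the ellipse is maximal.* By (9), (10) and the concavity of the logarithm, $D(\omega)\ge0$. The density of $\omega$ is bounded away from zero. So $\omega=\tau\omega_0+(1-\tau)\omega'$ for some $\tau\in(0,1)$ and some admissible $\omega'$. Since $D(\omega')\le0$, we get $D(\omega_0)\ge0$. By the equality case of (5),
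$$\sigma+\int\log w_E\,d\mu\ge\log2.$$
By Lemma 4.3(i), $K$ contains no larger homothetic copy of $E$. Hence no translate of $E$ lies in the interior of $K$.

*Step 5: the contact points.* Since $E$ is smooth and $E\subset Q\subset K$, every point of $E\cap\partial K$ is in the relative interior of a side of $Q$. That side lies in $\partial K$.

Consider the outer normals of the sides of $Q$ that lie in $\partial K$. Their convex hull contains the origin. Otherwise some vector would point strictly inward across all these sides, and a small translation would move $E$ into the interior of $K$.

By Carathéodory's theorem, either two of these sides are parallel, or the lines of three of them bound a triangle that contains $K$. In the second case the three sides are consecutive, and the middle one is a whole side of that triangle. It is therefore a diameter of the triangle, and hence of $K$. ∎

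**Lemma 4.6.** *If Assumption 4.1 holds, then $K$ is a triangle.*

*Proof.* Suppose first that $\partial K$ contains a diameter $[A,B]$. Let $W\in K$ be a point farthest from the line $AB$. Then $K$ lies between that line and its parallel through $W$, so $[A,W]$ and $[B,W]$ are diameters. Lemma 4.4, applied at $A$ and at $B$, shows that $[B,W]$ and $[A,W]$ lie in $\partial K$. So $K$ is the triangle $ABW$.

Suppose now that $\partial K$ contains no diameter, so that $K$ is not a triangle. Choose four points of $K$ whose convex hull has maximal area. The hull is a quadrilateral, since a triangle could be enlarged by adding a point of $K$ outside it. By maximality, the lines through the ends of one diagonal that are parallel to the other diagonal support $K$. Both diagonals are therefore diameters. By Lemma 4.5, $\partial K$ contains two segments on distinct parallel supporting lines.

Let $M,M'$ be the midpoints of these segments. Then $[M,M']$ is a diameter, and it is interior to $K$ except for its endpoints. Let $[C,C']$ be a diameter parallel to the segments. It is not contained in $\partial K$, so it lies strictly between the supporting lines. It thus crosses $[M,M']$ at an interior point of $K$.

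By Lemma 4.5, two opposite sides of $MCM'C'$ lie in $\partial K$. One of them is $[M,C]$ or $[M,C']$. But each of these passes through the interior of the triangle spanned by its other endpoint and the boundary segment around $M$. This is a contradiction. ∎

### 4.4 The triangle

On a triangle we use an asymptotic form of the count in Theorem 3.3.

**Lemma 4.7.** *Assumption 4.1 fails when $K$ is a triangle.*

*Proof.* Suppose that it holds. The three sides are diameters. Apply Lemmas 4.3 and 4.4 at each vertex in turn, passing to subsequences. For $i=1,2,3$ we obtain basis functions $\phi_j^i$ of $X_j$ whose factors have a limiting distribution $\mu^i$. This distribution is carried by the lines $\{\lambda_i=t\}$, where $t\in(0,1)$ has density
$$\varpi(t)=\frac1{\pi\sqrt{t(1-t)}}.$$
Let $\nu_j$ give mass $p_j^{-2}$ to each node of $X_j$. Along a further subsequence, $\nu_j$ converges weakly to a measure $\nu$ on $K$ of mass $1/2$.

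Fix a positive angle smaller than half of every angle between the lines of two sides. Call a line of $\phi_j^i$ *good* if its direction is within this angle of the side $\{\lambda_i=0\}$. All but $o(p_j)$ of the lines are good. A line contains at most $p_j+1$ nodes, so the other lines contain $o(p_j^2)$ nodes in total.

Each of $\phi_j^1$ and $\phi_j^2$ vanishes at all nodes but one. So all but $o(p_j^2)$ nodes lie on a good line of each. Two such lines are not parallel, so they determine the node.

Let $I_1,I_2$ be closed intervals. Meeting the compact set $K\cap\{\lambda_i\in I_i\}$ is a closed condition on a line. By weak convergence, at most $p_j\int_{I_i}\varpi+o(p_j)$ lines of $\phi_j^i$ satisfy it. Counting pairs of good lines gives
$$\limsup_j\ \nu_j\{\lambda_1\in I_1,\ \lambda_2\in I_2\}\le\int_{I_1}\varpi\ \int_{I_2}\varpi.$$
Hence $\nu\le\varpi(\lambda_1)\varpi(\lambda_2)\,d\lambda_1d\lambda_2$ on open rectangles, and by covering on all Borel sets.

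The product measure on the right is invariant under $(\lambda_1,\lambda_2)\mapsto(1-\lambda_1,1-\lambda_2)$. So it gives mass exactly $1/2$ to $K$. This is also the mass of $\nu$, and therefore
$$\nu=\varpi(\lambda_1)\varpi(\lambda_2)\,d\lambda_1d\lambda_2\quad\text{on }K.$$
The same argument applies to $\phi_j^1$ and $\phi_j^3$, and the area elements $d\lambda_1d\lambda_3$ and $d\lambda_1d\lambda_2$ agree. It follows that $\varpi(\lambda_2)=\varpi(\lambda_3)$ almost everywhere in $K$, which is false. ∎

### 4.5 The lower bound

**Theorem 4.8.** *There are absolute constants $c>0$ and $\rho>1$ such that, for every convex body $K\subset\mathbb R^2$ and every node set $X\subset K$ of degree $p$ with product form,*
$$\Lambda(X,K)\ge c\rho^p.$$

*Proof.* Otherwise, for each $j$ there are $K_j$, $X_j$ and $p_j$ with
$$1\le\Lambda(X_j,K_j)<j^{-1}(1+1/j)^{p_j}.$$
Then $p_j\to\infty$ and $\Lambda(X_j,K_j)^{1/p_j}\to1$.

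The problem is affinely invariant. By John's theorem we may assume that each $K_j$ lies between the discs of radii $1$ and $2$ about the origin. By Blaschke's selection theorem we may assume that $K_j$ converges to a convex body $K$. After rescaling $K_j$ and $X_j$ by factors that tend to $1$, we have $K_j\subset K\subset\tau_jK_j$ with $\tau_j\to1$.

Apply Chebyshev's inequality to the polynomials $\sum_x\pm\phi_x$ along rays from the origin. This gives
$$\Lambda(X_j,K)\le T_{p_j}(2\tau_j-1)\,\Lambda(X_j,K_j)=\exp(o(p_j)).$$
So Assumption 4.1 holds for $K$, contrary to Lemmas 4.6 and 4.7. ∎

**Corollary 4.9.** *Let $X$ be any node set of degree $p$ in a triangle $K$, or a conforming node set of degree $p$ in a simplex $K$ of dimension $d\ge3$. Suppose that $X$ has product form or, equivalently, that every basis function has an accurate algorithm on $K$. Then $\Lambda(X,K)\ge c\rho^p$, with the constants of Theorem 4.8.*

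*Proof.* The equivalence is Theorem 3.2. Let $F$ be a triangular face, with $F=K$ if $d=2$. By Section 2.3(a), $X\cap F$ is a planar node set with product form, and $\Lambda(X,K)\ge\Lambda(X\cap F,F)$. Now apply Theorem 4.8. ∎

## 5 Examples and implications

### 5.1 Sharpness

Exponential growth is the correct order in Theorem 4.8, since the equispaced lattice has $\Lambda^{1/p}\to2$ [2]. In particular, $\rho\le2$. The following examples show the role of the hypotheses.

**Convexity.** Consider the nonconvex curved triangle
$$K=\{(s+t,st):s,t\in[-1,1]\}.$$
Let $t_0,\dots,t_{p+1}$ be Chebyshev points with univariate Lagrange basis $l_i$. Take the nodes $(t_i+t_j,t_it_j)$ for $i<j$. This is a Chung–Yao set [8], of a kind familiar from Gaussian cubature [18]. Its basis is
$$\phi_{ij}=\prod_{k\ne i,j}\frac{(s-t_k)(t-t_k)}{(t_i-t_k)(t_j-t_k)}=(t_i-t_j)\big(l_i[s,t]\,l_j(t)-l_j[s,t]\,l_i(t)\big),$$
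where $l_i[s,t]$ is the divided difference. Each factor is affine in $(s+t,st)$.

We have $\sum_j|l_j(t)|=O(\log p)$. Markov's inequality then gives $\sum_i|l_i[s,t]|=O(p^2\log p)$. So $\Lambda=O(p^2\log^2p)$ on this cell.

**Total degree.** The tensor-product Lagrange basis at Chebyshev points on a box consists of products of affine factors. Its Lebesgue constant is $O(\log^dp)$.

**The nodal property.** The Proriol–Koornwinder–Dubiner basis of $\mathbb P_p$ on a simplex [11] is orthogonal. Its functions are products of real affine factors, because Jacobi polynomials have real zeros. It is not a Lagrange basis.

### 5.2 Implications for mixed-precision kernels

Gauss–Lobatto points are not equispaced for $p\ge3$. Consider any conforming simplicial element with $d\ge2$, $p\ge3$ and these points on its edges. By Theorems 3.2 and 3.3, at least one of its basis functions cannot be evaluated with the bound (1) by any algorithm in the model. On simplices, the product-form hypothesis in [9, Appendix A] is therefore essential to [9, Lemma 4.1]. It excludes the Gauss–Lobatto-based nodes of [17].

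Absolute accuracy remains available for all nodes, by a standard argument. Write $\phi_x=\sum_kc_k\psi_k$ in the Proriol–Koornwinder–Dubiner basis, orthonormal for normalized volume, with precomputed coefficients. Evaluate each $\psi_k$ as a product. If $(|X|+2p)u\le1/2$, the inner product bound [16, Section 3.1] gives
$$|\hat\phi_x(z)-\phi_x(z)|\le c(d)p^du\sum_k|c_k||\psi_k(z)|\le c(d)\,p^{2d}u\,\Lambda(X,K).$$
The last step uses the Cauchy–Schwarz inequality, $\sum_kc_k^2\le\Lambda^2$, and the Nikolskii inequality $\sum_k\psi_k(z)^2\le c(d)p^{2d}$.

For well-conditioned simplicial elements, a bound of this kind must take the place of (1). The mixed-precision strategy of [9] tabulates the basis in the higher precision, so this error carries the smaller unit roundoff.

## 6 Conclusions

On a planar convex cell, a Lagrange basis for total degree $p$ that consists of products of real affine factors has an exponentially large Lebesgue constant. On simplices, product form is also what relative accuracy requires in the standard model. For triangles with arbitrary nodes, and for conforming elements in higher dimensions, no choice of nodes therefore combines relative accuracy with subexponential conditioning.

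Two questions remain open. The first is the best value of $\rho$ on the triangle, which lies in $(1,2]$. The second is whether the lower bound holds for all node sets of product form in convex bodies of dimension $d\ge3$. Our approach would need a substitute for identity (2) there.

## References

1. H.-P. Blatt, E. B. Saff and M. Simkani. Jentzsch–Szegő type theorems for the zeros of best approximants. *J. London Math. Soc.* (2) 38 (1988), 307–316.
2. T. Bloom. The Lebesgue constant for Lagrange interpolation in the simplex. *J. Approx. Theory* 54 (1988), 338–353.
3. P. D. Brubeck, R. C. Kirby, F. Laakmann and L. Mitchell. FIAT: improving performance and accuracy for high-order finite elements. arXiv:2408.03565.
4. D. Burns, N. Levenberg and S. Ma'u. Pluripotential theory for convex sets in $\mathbb R^N$. *Math. Z.* 250 (2005), 91–111.
5. J. M. Carnicer, M. Gasca and T. Sauer. Interpolation lattices in several variables. *Numer. Math.* 102 (2006), 559–581.
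6. J. M. Carnicer and C. Godés. Geometric characterization and generalized principal lattices. *J. Approx. Theory* 143 (2006), 2–14.
7. J. Carnicer and T. Sauer. Observations on interpolation by total degree polynomials in two variables. arXiv:1610.01850.
8. K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM J. Numer. Anal.* 14 (1977), 735–743.
9. M. Croci and G. N. Wells. Mixed-precision finite element kernels and assembly: Rounding error analysis and hardware acceleration. arXiv:2410.12614.
10. J. Demmel, I. Dumitriu and O. Holtz. Toward accurate polynomial evaluation in rounded arithmetic. arXiv:math/0508350.
11. M. Dubiner. Spectral methods on triangles and other domains. *J. Sci. Comput.* 6 (1991), 345–390.
12. D. Eisenbud and S. Popescu. The projective geometry of the Gale transform. *J. Algebra* 230 (2000), 127–173.
13. M. Gasca and J. I. Maeztu. On Lagrange and Hermite interpolation in $\mathbb R^k$. *Numer. Math.* 39 (1982), 1–14.
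14. M. Habera, P. T. Kühner, M. Croci and A. Zilian. Running error bounds in finite element kernels. arXiv:2609.37844.
15. H. Hakopian, K. Jetter and G. Zimmermann. The Gasca–Maeztu conjecture for $n=5$. *Numer. Math.* 127 (2014), 685–713.
16. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. 2nd ed., SIAM, 2002.
17. T. Isaac. Recursive, parameter-free, explicitly defined interpolation nodes for simplices. *SIAM J. Sci. Comput.* 42 (2020), A4046–A4062.
18. H. J. Schmid and Y. Xu. On bivariate Gaussian cubature formulae. *Proc. Amer. Math. Soc.* 122 (1994), 833–841.
19. D. R. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory* 11 (1974), 216–220.
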